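\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbq}{\mathbb Q}
\newcommand{\bbe}{\mathbb E}

\title[Dimension exponent of DCBO with restart]{On the dimension exponent of anisotropic Discrete Consensus-Based Optimization with restart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization, global optimization, restart, query complexity, large deviations}

\begin{document}

\begin{abstract}
Discrete Consensus-Based Optimization (DCBO) with restart keeps its best agent and periodically redraws the others. We study how its cost depends on the dimension $d$ when the domain is $\bbr^d$, the agents are redrawn uniformly from a cube, and all of them use anisotropic diffusion with stable parameters. The objectives are assumed to be non-flat along coordinate lines and to satisfy a nonlocal Polyak--{\L}ojasiewicz inequality for moves of $k$ coordinates. They need not be separable and may have exponentially many local minima. Let $A$ be the Gaussian factor by which one iteration multiplies a coordinate of an agent's displacement from the best point. If $\bbe[|A|\log|A|]\ge0$, then any fixed number $N\ge2$ of agents reaches the global minimum to accuracy $\varepsilon$ with $d^k\,\mathrm{polylog}(d/\varepsilon)$ expected evaluations, and no method based on function values has a smaller power of $d$ on this class. In particular, the cost is nearly linear in $d$ for the Rastrigin and Styblinski--Tang functions. If $\bbe[|A|\log|A|]<0$, the worst-case exponent is at least $k\chi$ for an explicit $\chi>1$, with equality when the order of non-flatness is at most $k$. With isotropic diffusion, leaving the best non-global local minimum of the Rastrigin function takes exponentially many evaluations.
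\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We consider the global minimization of a function $f:\bbr^d\to\bbr$ that is accessible only through its values. The dimension $d$ is large, and $f$ may have exponentially many local minima. Our question is how many evaluations a small swarm of agents needs for this task.

Consensus-based optimization (CBO) \cite{PTTM} moves each agent toward a consensus point and perturbs it in proportion to its distance from that point. The anisotropic version \cite{CJLZ}, in which each coordinate has its own noise level, was designed for high dimensions. Byeon, Ha and Won \cite{BHW} introduced \emph{Discrete CBO} (DCBO), whose consensus point $p_n$ is the position of the best agent. Each agent follows one of the rules
\begin{subequations}
\begin{align}
x^i_{n+1}&=x^i_n+\gamma^1(p_n-x^i_n)+\gamma^2(p_n-x^i_n)\odot\eta^i_n,\label{aniso}\\
x^i_{n+1}&=x^i_n+\bar\gamma^1(p_n-x^i_n)+\bar\gamma^2\|p_n-x^i_n\|\,\eta^i_n/\sqrt d,\label{iso}
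\end{align}
\end{subequations}
called anisotropic and isotropic. Here the $\eta^i_n$ are independent standard Gaussian vectors and $\odot$ is the entrywise product. They also proposed \emph{DCBO with restart}, which runs in rounds. Each round keeps the best point found so far and redraws all the other agents. In their experiments with $d=80$ and $200$ agents, restarting lowered the mean error from $93.4$ to $10.8$ on the Rastrigin function, and from $144.6$ to $0$ on the Styblinski--Tang function.

The convergence proof for restart in \cite[Section 4.2]{BHW} waits until a redrawn agent falls near a global minimizer. On these functions the wait is at least exponential in $d$. The relation between the number of iterations and the progress of the optimization is left open in \cite[Section 6]{BHW}.

The goal of this paper is to find that relation for anisotropic swarms. The answer is governed by the random variable
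\begin{equation}\label{defA}
A:=1-\gamma^1-\gamma^2\eta,\quad \eta\sim\mathcal N(0,1),\qquad \psi(\alpha):=\log\bbe|A|^\alpha .
\end{equation}
The stability condition of \cite{BHW} says that $\psi$ takes a negative value on $(0,\infty)$. We show that the \emph{location} of the minimum of $\psi$ determines whether the method has the best possible dependence on $d$.

\begin{definition}[Dimension exponent]
Suppose that $\gamma^2>0$ and $\inf_{\alpha>0}\psi(\alpha)<0$. Let $\alpha_*>0$ be the minimizer of the strictly convex function $\psi$. The \emph{dimension exponent} is
\[
\chi:=\frac{\psi(\alpha_*)}{\psi(\min\{\alpha_*,1\})}\in[1,\infty).
\]
Thus $\chi=1$ if and only if $\alpha_*\le1$, that is, if and only if $\bbe[|A|\log|A|]\ge0$.
\end{definition}

The main results concern a class $\mathcal F(d,k,q,L)$ of objectives, defined in Section \ref{sec:2.2}. Its members are non-flat of order $q$ along coordinate lines. In addition, the decreases available by changing at most $k$ coordinates add up to a fraction $1/L$ of the optimality gap. These changes may cross barriers, and the algorithm is not told which coordinates belong together.

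\begin{theorem}[Informal summary]\label{T1.1}
Run DCBO with restart on $\bbr^d$ with $N\ge2$ agents, redrawn uniformly from a cube that contains the starting point. In {\rm(1)--(3)}, all agents follow \eqref{aniso} with stable parameters and $\gamma^2>0$, and each round has at least $C\log(NLd/\varepsilon)$ iterations.
\begin{enumerate}
\item For $f\in\mathcal F(d,k,q,L)$, the expected number of rounds needed to reach $\inf f+\varepsilon$ is at most
\[
\big(NL\log(2d/\varepsilon)\big)^C\,d^{\,k+(\chi-1)\max\{k,q\}}.
\]
For suitable $q$ and $L$ independent of $d$, the class with $k=1$ contains the Rastrigin and Styblinski--Tang functions, weakly coupled versions of them, and well-conditioned strongly convex functions whose minimizer is in the cube.
\item Fix $N,k,q$, $\varepsilon<1$ and a sufficiently large $L$. In the worst case over the class and the starting point, at least $d^{k\chi-o(1)}$ rounds are needed. So the exponent is exactly $k\chi$ if $\chi=1$ or $q\le k$. Every algorithm that uses only function values needs at least of order $d^k$ evaluations on this class.
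\item Let $\chi=1$. Let $f$ be $L$-Lipschitz for the $\ell^1$-norm and non-flat along coordinate lines, with initial sub-level set in the $\ell^1$-ball of radius $Ld$. With no further restriction on the coupling between coordinates, the method finds a point that cannot be improved by more than $\varepsilon$ through a bounded change of $k$ coordinates. The expected number of rounds is at most $(NL\log(2d)/\varepsilon)^Cd^k$ times the initial optimality gap.
\item If all agents follow \eqref{iso} with $\bar\gamma^2>0$, then $e^{cd}$ evaluations are needed to leave the best non-global local minimum of the Rastrigin function.
\end{enumerate}
\end{theorem}

The anisotropic parameters $(\gamma^1,\gamma^2)=(0.5,1)$ used for the benchmarks in \cite{BHW} give $\chi=1$ (Remark \ref{R2.1}). With these parameters, two anisotropic agents minimize the Rastrigin function, which has $11^d$ local minima in its usual search box, with $d\,\mathrm{polylog}(d/\varepsilon)$ expected evaluations.

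The mechanism is as follows. While the best point stands still, each coordinate of an agent's displacement from it is a product of independent copies of $A$. These products soon differ by many orders of magnitude. After a time of order $\log d$, most coordinates are so small that their sum is harmless, while each coordinate is still of order one with probability about $d^{-\chi}$. The agent is then testing a \emph{sparse} change of the best point, although the algorithm never selects coordinates. A restart sets up this experiment again.

Two obstacles have to be overcome to obtain the sharp exponent. First, any improvement, however small, moves the best point and interrupts the experiment. We must exclude small improvements \emph{conditionally} on a rare sparse move, and we do so under an exponential change of measure. Second, the contributions of different sets of coordinates must add up, although the corresponding events overlap. We weight these events by their likelihood ratios, which bounds the overlap.

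The rest of the paper is organized as follows. Section \ref{sec:2} reviews earlier work and states the model and the assumptions. Section \ref{sec:3} proves that sparse moves emerge and estimates the progress of one round. Section \ref{sec:4} contains the upper and lower complexity bounds. Section \ref{sec:5} treats benchmark functions, and Section \ref{sec:6} discusses what remains open.

\medskip
\textbf{Notation and assumptions.} We write $[d]=\{1,\dots,d\}$ and assume $d\ge2$. The Euclidean norm is $\|\cdot\|$, and $x_j$ is the $j$-th coordinate of a point $x$. The function $f$ is Borel measurable and $f^*:=\inf f$ is finite. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma^1,\gamma^2,k,q$ and may change from line to line.

\section{Preliminaries}\label{sec:2}

In this section, we compare our results with earlier ones and then define the algorithm and the class of objectives.

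\subsection{Previous results}
Global convergence of CBO was first proved for its mean-field limit \cite{CCTT,FKR}. For anisotropic noise the mean-field rate does not depend on $d$ \cite{CJLZ,FKR22}. Guarantees for the implemented scheme are given in \cite{FKR,BRV1}. They cover very general objectives, and their constants can be exponential in $d$.

The closest result is that of Bonandin, Riedl and Veneruso \cite{BRV2}, on anisotropic CBO with the usual softmin consensus point and an additively separable objective. As summarized in \cite[Section 2.1]{FR}, it gives accuracy $\varepsilon$ with a number of particles at least of order $\varepsilon^{-2}$ and a time step at most of order $\varepsilon^2/d$. The resulting cost is linear in $d$ and at least of order $\varepsilon^{-4}$. The argument uses a factorization of the consensus point that holds for separable objectives and product measures. Fiedler and Roith \cite{FR} extend the method to objectives that are separable after a linear change of variables, and they ask whether such guarantees survive when separability is only approximate. For the best-agent dynamics with restart, we obtain a polylogarithmic dependence on $\varepsilon$ with a fixed number of agents, without separability, and with matching lower bounds in $d$. For the $(1+1)$ evolution strategy, convergence rates of order $1/d$ are known under local strong convexity \cite{MFSA}.

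Several ideas below come from elsewhere. The transition between sums of random exponentials that obey a law of large numbers and sums dominated by their largest terms is analyzed in \cite{BBM}, and it underlies the threshold $\alpha_*=1$. A preference for the coordinate axes has been observed in particle swarm optimization \cite{SGS}. On bit strings, the $(1+1)$ evolutionary algorithm with mutation probability $1/d$ needs of order $d\log d$ steps on linear functions, and of order $d^k$ steps to cross a gap of $k\ge2$ bits \cite{DrJW}. Our results show that DCBO produces a mutation probability $d^{-\chi}$ by itself. The last step of the upper bound is the usual multiplicative drift argument \cite{DoJW}, as in the analysis of coordinate descent under the Polyak--{\L}ojasiewicz inequality \cite{KNS}.

\subsection{The model}\label{sec:2.2}
The dynamics commutes with translations and dilations, so we take the sampling cube to be $[-1,1]^d$. Fix $N\ge2$, a starting point $p^0\in[-1,1]^d$ and round lengths $M_1,M_2,\ldots$. As in \cite[Section 4.2]{BHW}, round $m\ge1$ uses fresh randomness and consists of the following steps.
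\begin{enumerate}
\item Put $x^1_0=p^{m-1}$, and draw $x^2_0,\dots,x^N_0$ independently and uniformly from $[-1,1]^d$.
\item Perform $M_m$ iterations. At time $n$, the point $p_n$ is the position of the agent with the least value of $f$, ties being resolved by the smallest index.
\item Return $p^m:=p_{M_m}$.
\end{enumerate}
The best agent does not move, so the best value never increases. A round costs at most $N(M_m+1)$ evaluations. We study
\[
T_\varepsilon:=\inf\{m\ge0: f(p^m)\le f^*+\varepsilon\}.
\]
Except where isotropic diffusion is explicitly considered, we assume the following.

\medskip
\textbf{Condition.} All agents follow \eqref{aniso}, and
\begin{equation}\label{stable}
\gamma^1\in(0,1),\qquad\gamma^2>0,\qquad\inf_{\alpha>0}\bbe|A|^\alpha<1 .
\end{equation}

\begin{remark}\label{R2.1}
If $\gamma^2\ge1$, then $\chi=1$. Indeed, with $a=(1-\gamma^1)/\gamma^2$,
\[
\bbe|A|^\alpha=(\gamma^2)^\alpha e^{-a^2/2}\sum_{l\ge0}\frac{a^{2l}}{(2l)!}\,\bbe|\eta|^{\alpha+2l}.
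\]
The convex function $\beta\mapsto\bbe|\eta|^\beta=2^{\beta/2}\Gamma(\frac{\beta+1}2)/\sqrt\pi$ has logarithmic derivative $(\log2-0.577\ldots)/2>0$ at $\beta=1$. Hence $\bbe|A|^\alpha$ increases on $[1,\infty)$ and $\alpha_*\le1$. The pair $(\gamma^1,\gamma^2)=(0.5,1)$ satisfies \eqref{stable}, because $\bbe|a+\eta|\le\sqrt{2/\pi}\,(1+a^2/2)<0.9$ for $a=0.5$. On the other hand, if $\gamma^2\to0$ with $\gamma^1$ fixed, then $\psi(\alpha)\to\alpha\log(1-\gamma^1)$ for each $\alpha>0$, and so $\chi\to\infty$.
\end{remark}

We now describe the objectives. Fix an integer $k\ge1$ and real numbers $q,L\ge1$. A \emph{gauge of order $q$} is a function $\varphi:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{gauge}
\varphi(1)=1,\qquad\lambda^q\varphi(s)\le\varphi(\lambda s)\le\lambda\varphi(s)\quad\text{for } s\ge0,\ 0\le\lambda\le1 .
\end{equation}
It converts lengths into function values. Typical gauges are $s^2$ for smooth objectives and $s$ for piecewise linear ones.

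\begin{definition}[Descent block]\label{D2.1}
Let $x\in\bbr^d$, let $I\subset[d]$ be nonempty, and let $0<s\le1+\min_{j\in I}|x_j|$. We call $I$ a \emph{descent block of scale $s$ at $x$} if there are $\tau\in[-s,s]^I$ and weights $w_1,\dots,w_d\ge1$ with $\sum_jw_j(1+|x_j|)\le Ld$ such that $f(x+y)\le f(x)$ whenever
\begin{equation}\label{window}
\max_{j\in I}|y_j-\tau_j|\le s/L\qquad\text{and}\qquad\sum_{j\notin I}w_j|y_j|\le s .
\end{equation}
\end{definition}

In words, moving the coordinates in $I$ by $\tau$ does not increase $f$, and this remains true after a small perturbation of all coordinates. Nothing is required of $f$ between $x$ and $x+\tau$. Note that $s\le1+|x_j|\le Ld$ for $j\in I$.

The class $\mathcal F(d,k,q,L)$ consists of the functions $f$ that satisfy the following two conditions for some gauge $\varphi$ of order $q$.
\begin{enumerate}
\item[(A1)] \emph{Non-flatness.} For every line $\ell$ parallel to a coordinate axis, every $a\in\bbr$ and every $s>0$, the set $\{x\in\ell:|f(x)-a|\le\varphi(s)\}$ has length at most $Ls$.
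\item[(A2)] \emph{Nonlocal Polyak--{\L}ojasiewicz inequality.} The number $\bar f:=\sup_{[-1,1]^d}f$ is at most $f^*+Ld$. At every $x$ with $f^*<f(x)\le\bar f$, there is a family of distinct descent blocks $I$, with $|I|\le k$ and scales $s_I$, such that
\[
\sum_I\varphi(s_I)\ge\frac{f(x)-f^*}L .
\]
\end{enumerate}

\begin{remark}\label{R2.2}
If $k=1$, $\varphi(s)=s^2$ and the scales are proportional to the partial derivatives, the inequality in (A2) has the classical form $\|\nabla f\|^2\ge c(f-f^*)$. Unlike the classical inequality, (A2) allows non-global local minima.

Condition (A1) can be checked with the van der Corput sub-level estimate \cite{CCW}: if $|h^{(l)}|\ge b>0$ on an interval, then the part of that interval where $|h-a|\le\delta$ has length at most $C_l(\delta/b)^{1/l}$. For example, suppose that each coordinate line splits into boundedly many intervals, on each of which some derivative of $f$ of order between $1$ and $q$ is bounded away from zero, uniformly over the lines. Then (A1) holds with $\varphi(s)=\min\{s,s^q\}$.
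\end{remark}

\section{Emergence of sparse moves}\label{sec:3}

In this section, we find a time at which the displacement of an agent is sparse, and we use it to bound the progress of one round from below.

\subsection{Products of multipliers}
Let $A_1,A_2,\dots$ be independent copies of $A$. Put $\Pi_n=A_1\cdots A_n$ and $S_n=\log|\Pi_n|$, with $\Pi_0=1$. The function $\psi$ is smooth on $(-1,\infty)$, and $\psi'(0)<0=\psi'(\alpha_*)$.

For $\alpha\in[0,\alpha_*]$, let $\bbp_\alpha$ be the law under which the $A_l$ are independent and the density of each is multiplied by $|A_l|^\alpha e^{-\psi(\alpha)}$. These tilted densities are bounded uniformly in $\alpha$. The likelihood ratio of the first $n$ variables is $e^{\alpha S_n-n\psi(\alpha)}$, and $S_n$ has mean $n\psi'(\alpha)$ under $\bbp_\alpha$. We need three elementary facts about this random walk.

\begin{lemma}\label{L3.1}
There is a constant $K_0$ such that the following hold for $n\ge0$ and $\alpha\in[0,\alpha_*]$.
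\begin{enumerate}
\item $\bbp_\alpha[0\le S_n-n\psi'(\alpha)\le K_0]\ge c/\sqrt{n+1}$.
\item $\bbp[S_n<v]\,\bbp[S_n\ge v]\le Cn\,\bbp[v\le S_n\le v+1]$ for all $v\in\bbr$.
\item If $v\le0$ and $J\subset[v,\infty)$ is an interval, then
\[
\bbp_\alpha\Big[S_n\in J,\ \min_{l\le n}S_l\ge v\Big]\ge\frac{\bbp_\alpha[S_n\in J]}{n+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements are trivial for $n=0$, so let $n\ge1$.

(1) Under $\bbp_\alpha$, the increment $X=\log|A|$ has variance $\psi''(\alpha)$ bounded above and below, and a bounded third absolute moment. By the Berry--Esseen theorem \cite[Section XVI.5]{Fe}, the probability in question is at least
\[
\bbp\big[0\le\eta\le K_0/\sqrt{n\psi''(\alpha)}\big]-B/\sqrt n,
\]
with $B$ independent of $\alpha$, $n$ and $K_0$. For $K_0$ large, this is at least $1/\sqrt n$ for all $n\ge n_0(K_0)$. For $n<n_0$, we require each increment to lie in $[\psi'(\alpha),\psi'(\alpha)+K_0/n]$. This has probability at least $c$, since the density of $X$ is positive and jointly continuous in its argument and in $\alpha$.

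(2) The ratio $\bbp[X<v]\,\bbp[X\ge v]/\bbp[v\le X\le v+1]$ is continuous in $v$. It tends to $1/(e-1)$ at $-\infty$ and to $1$ at $+\infty$, so it is bounded. This is the case $n=1$.

For general $n$, let $S^{(l)}$ be obtained from $S_n$ by replacing its first $l$ increments by those of an independent walk. Then
\[
\bbp[S_n<v]\,\bbp[S_n\ge v]=\bbp[S^{(0)}<v\le S^{(n)}]\le\sum_{l=1}^n\bbp[S^{(l-1)}<v\le S^{(l)}].
\]
In each term, condition on the $n-1$ common increments and apply the case $n=1$.

(3) We use the classical cyclic shift argument. Shift the increments cyclically so that they start just after an index that minimizes $S_l-lS_n/n$. The new walk has the same endpoint, and its $l$-th partial sum is at least $lS_n/n$. This is at least $v$ when $S_n\in J$. All $n$ cyclic shifts have the same law, and the claim follows.
\end{proof}

For $r\in(0,1]$, define
\[
\Phi_n(r):=\min_{\alpha\ge0}r^{-\alpha}e^{n\psi(\alpha)},\qquad
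\Psi_n(r):=\min_{0\le\alpha\le1}r^{-\alpha}e^{n\psi(\alpha)} .
\]
Both are at most $1$, and the first minimum is attained in $[0,\alpha_*]$. The quantity $\Phi_n$ measures the chance that one coordinate is large, and $\Psi_n$ controls the sum of all the coordinates. The exponent $\chi$ enters when we compare them.

\begin{lemma}\label{L3.2}
For $n\ge0$ and $r\in(0,1]$,
\begin{gather}
\bbe\min\{|\Pi_n|/r,1\}\le\Psi_n(r),\qquad\bbp[|\Pi_n|\ge r]\ge\frac{c\,\Phi_n(r)}{\sqrt{n+1}},\label{tails}\\
\Phi_n(r)\ge\Psi_n(r)^\chi,\qquad d\,\Phi_n(rd^{1-\chi})\ge\min\big\{d\Psi_n(r),(d\Psi_n(r))^\chi\big\}.\label{compare}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality in \eqref{tails} follows from $\min\{y,1\}\le y^\alpha$ for $\alpha\in[0,1]$. For the second, put $v=\log r\le0$. If $n\psi'(0)\ge v$, apply Lemma \ref{L3.1}(1) with $\alpha=0$. Otherwise there is $\alpha\in(0,\alpha_*]$ with $n\psi'(\alpha)=v$, and
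\[
\bbp[S_n\ge v]\ge e^{-\alpha(v+K_0)+n\psi(\alpha)}\,\bbp_\alpha[v\le S_n\le v+K_0]\ge\frac{c\,\Phi_n(r)}{\sqrt{n+1}}.
\]

For $\alpha\le1$ we have $r^{-\alpha}e^{n\psi(\alpha)}\ge\Psi_n(r)\ge\Psi_n(r)^\chi$. For $1<\alpha\le\alpha_*$, convexity shows that $\beta:=\psi(\alpha)/\psi(1)$ satisfies $1\le\beta\le\min\{\alpha,\chi\}$. Hence
\[
r^{-\alpha}e^{n\psi(\alpha)}\ge\big(r^{-1}e^{n\psi(1)}\big)^\beta\ge\Psi_n(r)^\beta\ge\Psi_n(r)^\chi .
\]
This proves the first inequality in \eqref{compare}. Finally, $(rd^{1-\chi})^{-\alpha}e^{n\psi(\alpha)}$ is at least $\Psi_n(r)$ for $\alpha\le1$, and at least $d^{\chi-1}\Phi_n(r)\ge d^{\chi-1}\Psi_n(r)^\chi$ for $\alpha\ge1$.
\end{proof}

\subsection{The sparse time}
From now on, a parameter $H\ge H_0$ collects the factors that we do not track. Here $H_0$ is a sufficiently large constant. Let $(\Pi_{n,j})_{n\ge0}$, $j\in[d]$, be independent copies of $(\Pi_n)$.

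\begin{lemma}[Sparse time]\label{L3.3}
Let $r\in(0,1]$ and $\log(d/r)\le H$. There is an integer $t$ with $1\le t\le C_0\log(Hd/r)\le H^2-1$, where $C_0$ is a constant, such that
\begin{enumerate}
\item[(a)] $\Phi_{t-1}(r)\ge H^{-C}d^{-\chi}$;
\item[(b)] $\bbp[\sum_jv_j|\Pi_{t,j}|\le r]\ge H^{-5}$ for all numbers $v_j\ge0$ with $\sum_jv_j\le Hd$;
\item[(c)] $\bbp[\max_j|\Pi_{n,j}|<H^{-8}rd^{1-\chi}]\le H^{-4}$ for all $n<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_1=H^{-8}r$. Let $t$ be the first $n$ at which
\begin{equation}\label{deft}
d\,\Psi_n(r_1)\le\tfrac12\qquad\text{or}\qquad\bbp\big[\max_j|\Pi_{n,j}|<r_1d^{1-\chi}\big]\ge H^{-4}.
\end{equation}
Both conditions fail at $n=0$. Taking $\alpha=\min\{\alpha_*,1\}$ shows that the first holds once $n\ge C\log(2d/r_1)$. This gives the bounds on $t$. Assertion (c) holds by definition. By \eqref{compare},
\[
\Phi_{t-1}(r)\ge H^{-8\alpha_*}\Phi_{t-1}(r_1)\ge H^{-8\alpha_*}(2d)^{-\chi},
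\]
which is (a).

For (b), let $F=\{\max_j|\Pi_{t,j}|<r_1\}$. We claim that
\begin{equation}\label{claimF}
\bbp[F]\ge H^{-4}\qquad\text{and}\qquad d\,\Psi_t(r_1)\le H^2 .
\end{equation}
If the first condition in \eqref{deft} holds at $t$, this follows from \eqref{tails} and a union bound. If the second holds, then $\bbp[F]\ge H^{-4}$. Moreover, $P:=\bbp[|\Pi_t|\ge r_1d^{1-\chi}]$ satisfies $e^{-dP}\ge(1-P)^d\ge H^{-4}$. So \eqref{tails} gives
\[
d\,\Phi_t(r_1d^{1-\chi})\le C\sqrt{t+1}\,\log H\le H^2,
\]
and \eqref{compare} completes the proof of \eqref{claimF}.

By independence of the coordinates, \eqref{tails} and \eqref{claimF},
\[
\bbe\Big[\sum_jv_j|\Pi_{t,j}|\ \Big|\ F\Big]\le Hd\,\frac{r_1\Psi_t(r_1)}{\bbp[|\Pi_t|<r_1]}\le H^7r_1\le\frac r2 .
\]
By Markov's inequality, the probability in (b) is at least $\bbp[F]/2\ge H^{-5}$.
\end{proof}

The next lemma describes a coordinate that stays large until the sparse time. This event may be rare, but it is not rare under a suitable tilted law.

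\begin{lemma}[A surviving coordinate]\label{L3.4}
Let $r$ and $t$ be as in Lemma \ref{L3.3}. Let $a\in\bbr$ and $b=1+|a|\le Hd$, and let $r\le s\le rb$. Put $Y_n=Y_0\Pi_n$, where $Y_0+a$ is uniform on $[-1,1]$ and independent of $(A_l)$. Then there are $\alpha\in[0,\alpha_*]$ and an event $E$, determined by $Y_0,A_1,\dots,A_{t-1}$, with the following properties. If $\bbq$ is the law obtained by tilting only $A_1,\dots,A_{t-1}$ by $\alpha$, then $\bbq[E]\ge H^{-C}$. On $E$,
\[
\frac{d\bbq}{d\bbp}\le H^Cd^\chi,\qquad\min_{n<t}|Y_n|\ge\frac s2,\qquad|Y_{t-1}|\le H^7s .
\]
\end{lemma}

\begin{proof}
Put $n=t-1$, $v=\log(s/b)\le\log r\le0$ and $J=[v,v+7\log H]$. We first find $\alpha$ such that $\bbp_\alpha[S_n\in J]\ge H^{-C}$ and the likelihood ratio is at most $H^Cd^\chi$ on $\{S_n\in J\}$.

If $n\psi'(0)<v$, choose $\alpha\in(0,\alpha_*]$ with $n\psi'(\alpha)=v$. The probability bound follows from Lemma \ref{L3.1}(1). On $\{S_n\in J\}$, Lemma \ref{L3.3}(a) gives
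\[
e^{\alpha S_n-n\psi(\alpha)}\le H^{7\alpha_*}r^\alpha e^{-n\psi(\alpha)}\le H^{7\alpha_*}/\Phi_n(r)\le H^Cd^\chi .
\]

If $n\psi'(0)\ge v$, choose $\alpha=0$, so that the ratio is $1$. Lemma \ref{L3.1}(1) gives $\bbp[S_n\ge v]\ge H^{-2}$. Lemma \ref{L3.3}(b), with a single nonzero weight $b$, gives $\bbp[S_t\le v]\ge H^{-5}$, because $r\le s$. Since $\bbp[|A_t|<H^{-7}]\le H^{-6}$, we obtain
\[
\bbp[S_n\le v+7\log H]\ge2H^{-6}.
\]
So either $\bbp[S_n\in J]\ge H^{-6}$ or $\bbp[S_n<v]\ge H^{-6}$. In the latter case, Lemma \ref{L3.1}(2) gives $\bbp[S_n\in J]\ge H^{-C}$.

Now let $E=\{|Y_0|\ge b/2,\ S_n\in J,\ \min_{l\le n}S_l\ge v\}$. We always have $|Y_0|\le b$, and $|Y_0|\ge b/2$ has probability at least $1/4$. The bound on $\bbq[E]$ follows from Lemma \ref{L3.1}(3), and the bounds on $Y$ follow from $be^v=s$.
\end{proof}

\subsection{Progress in one round}
The following proposition is the main estimate of the paper. It does not use (A2).

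\begin{proposition}\label{P3.1}
Suppose that $f$ satisfies {\rm(A1)}. Let $\mathcal I$ be a family of distinct descent blocks at $p\in\bbr^d$, each with at most $k$ elements and with scale in $[s,2s]$. Put $r=\min\{s,1\}$, and let $H\ge\max\{H_0,N,L,\log(d/r)\}$. Run one round from $p$ with at least $C_0\log(Hd/r)$ iterations, and let $G$ be the decrease of the best value. Then
\[
\bbe[G]\ge H^{-C}\min\big\{d^{-q(\chi-1)}\varphi(r),\ |\mathcal I|\,d^{-k\chi}\varphi(s)\big\}.
\]
\end{proposition}

\begin{proof}
Let $t$ be given by Lemma \ref{L3.3}. For $i\ge2$, define the \emph{frozen displacements}
\begin{equation}\label{frozen}
Y^i_{n,j}:=(x^i_{0,j}-p_j)\,\Pi^i_{n,j},\qquad\Pi^i_{n,j}:=\prod_{l=0}^{n-1}\big(1-\gamma^1-\gamma^2\eta^i_{l,j}\big),
\end{equation}
where $j$ is the coordinate index. These processes are independent for different pairs $(i,j)$. We have $x^i_n=p+Y^i_n$ for all $i\ge2$, up to and including the first time $n$ at which $f(p+Y^i_n)\le f(p)$ for some $i$. If that time is at most $t$, then $G\ge f(p)-f(p+Y^i_n)$. We write $Y$ and $\Pi$ for the processes of agent $2$, and $b_j=1+|p_j|$.

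\smallskip\noindent
\emph{Step 1: a sparse move under a tilted law.}
For $j\in\bigcup\mathcal I$ we have $r\le s\le rb_j$ and $b_j\le Hd$. Let $E_j$ and $\bbq_j$ be given by Lemma \ref{L3.4} for the $j$-th coordinate of agent $2$. They do not depend on the block that contains $j$. For $I\in\mathcal I$, let $\bbq_I$ be the law of agent $2$ under which the coordinates are independent, coordinate $j\in I$ has law $\bbq_j$, and the other coordinates have their original law.

With $\tau$ and $w$ from Definition \ref{D2.1} for the block $I$, put
\[
B_I:=\bigcap_{j\in I}\Big(E_j\cap\{|Y_{t,j}-\tau_j|\le s/L\}\Big)\cap\Big\{\sum_{j\notin I}w_jb_j|\Pi_{t,j}|\le r\Big\}.
\]
On $B_I$, the vector $Y_t$ satisfies \eqref{window}, so $f(p+Y_t)\le f(p)$. On $E_j$ we have $s/2\le|Y_{t-1,j}|\le H^7s$. The condition on $Y_{t,j}$ then asks the last multiplier, which is not tilted, to lie in a subinterval of $[-6,6]$ of length at least $H^{-8}$. Lemmas \ref{L3.3}(b) and \ref{L3.4} therefore give a constant $C_1$ such that
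\begin{equation}\label{BI}
\bbq_I[B_I]\ge\beta:=H^{-C_1}\qquad\text{for all }I\in\mathcal I .
\end{equation}
We fix $\theta:=\beta H^{-6}$.

\smallskip\noindent
\emph{Step 2: a large coordinate prevents near ties.}
Let $n\ge1$ and $u>0$. Under $\bbp$ or $\bbq_I$, condition on the history up to time $n-1$, and suppose that $|Y^i_{n-1,j}|\ge u$ for some $j$. Given also the other coordinates of $Y^i_n$, the variable $Y^i_{n,j}$ has density at most $C/u$. By (A1),
\begin{equation}\label{anti}
|f(p+Y^i_n)-f(p)|\le\varphi(\theta u)\quad\text{has conditional probability at most }CH\theta .
\end{equation}
For $n=0$ and $u\le1$ the same bound holds, because each coordinate of $Y^i_0$ has density at most $1/2$.

\smallskip\noindent
\emph{Step 3: the other agents.}
Put $u=H^{-12}rd^{1-\chi}$ and $\delta=\varphi(\theta u)$. If $\bbp[G>\delta]\ge\theta$, then \eqref{gauge} gives
\[
\bbe[G]\ge\theta\delta\ge H^{-C}d^{-q(\chi-1)}\varphi(r),
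\]
and we are done. So assume that
\begin{equation}\label{nogain}
\bbp[G>\delta]<\theta .
\end{equation}

The index that maximizes $|\Pi^i_{n,j}|$ is independent of $Y^i_0$, and $\bbp[|Y^i_{0,j}|<H^{-4}]\le H^{-4}$ for each $j$. Lemma \ref{L3.3}(c) thus gives $\bbp[\|Y^i_n\|_\infty<u]\le2H^{-4}$ for $n<t$. By \eqref{anti} and a union bound, the event
\[
|f(p+Y^i_n)-f(p)|>\delta\quad\text{for all } 2\le i\le N,\ 0\le n\le t
\]
fails with probability at most $H^3(2H^{-4}+CH\theta)\le1/4$. On this event, if one of the values $f(p+Y^i_n)$ is at most $f(p)$, then $G>\delta$. By \eqref{nogain}, the event
\[
O:=\{f(p+Y^i_n)>f(p)\text{ for all }3\le i\le N,\ 0\le n\le t\}
\]
has probability at least $3/4-\theta\ge1/2$. It is independent of $Y$. In the same way, \eqref{anti} at $n=0$ and \eqref{nogain} give
\begin{equation}\label{time0}
\bbq_I[f(p+Y_0)\le f(p)]=\bbp[f(p+Y_0)\le f(p)]\le CH\theta+\theta\le\beta/4 .
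\end{equation}

\smallskip\noindent
\emph{Step 4: adding the contributions of the blocks.}
Let $\Lambda_j=d\bbq_j/d\bbp$. By Lemma \ref{L3.4}, there is a number $\zeta=H^{-C}d^{-\chi}\le1/d$ such that
\[
Z_j:=\zeta\Lambda_j\mathbf 1_{E_j}\in[0,1],\qquad\bbe[Z_j]\le\zeta,\qquad j\in\textstyle\bigcup\mathcal I .
\]
Put $Z=\sum_jZ_j$. Let $D_I$ be the part of $B_I$ on which
\begin{enumerate}
\item[(i)] $f(p+Y_0)>f(p)$;
\item[(ii)] $|f(p+Y_n)-f(p)|>\varphi(\theta s/2)$ for $1\le n\le t$;
\item[(iii)] $Z\le k+1/\theta$.
\end{enumerate}
Each requirement removes $\bbq_I$-probability at most $\beta/4$ from $B_I$. For (i), this is \eqref{time0}. For (ii), we have $\|Y_{n-1}\|_\infty\ge s/2$ on $B_I$, so \eqref{anti} bounds the loss by $CH^3\theta$. For (iii), the sum of the $Z_j$ with $j\notin I$ has $\bbq_I$-mean at most $1$, so the loss is at most $\theta$. By \eqref{BI}, $\bbq_I[D_I]\ge\beta/4$.

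Since $\sum_{I\in\mathcal I}\prod_{j\in I}Z_j\le(1+Z)^k$, requirement (iii) gives the pointwise inequality
\[
\sum_{I\in\mathcal I}\mathbf 1_{D_I}\prod_{j\in I}Z_j\le(1+k+1/\theta)^k\,\mathbf 1_D,\qquad D:=\bigcup_{I\in\mathcal I}D_I .
\]
The $I$-th term on the left has $\bbp$-expectation $\zeta^{|I|}\bbq_I[D_I]\ge\zeta^k\beta/4$. Hence
\[
\bbp[D]\ge H^{-C}|\mathcal I|\,d^{-k\chi}.
\]

On $D\cap O$, agent $2$ is the first of the agents $2,\dots,N$ to reach a value at most $f(p)$, and it does so at a time in $\{1,\dots,t\}$. By (ii), $G>\varphi(\theta s/2)\ge(\theta/2)^q\varphi(s)$. Since $\bbp[D\cap O]\ge\bbp[D]/2$, the proof is complete.
\end{proof}

\section{Global optimization}\label{sec:4}

In this section, we derive complexity bounds from Proposition \ref{P3.1} and then prove lower bounds.

\subsection{Upper bounds}

\begin{theorem}\label{T4.1}
Assume \eqref{stable}, and put $\nu=k+(\chi-1)\max\{k,q\}$. There is a constant $C=C(\gamma^1,\gamma^2,k,q)$ with the following property. Let $f\in\mathcal F(d,k,q,L)$, $N\ge2$, $p^0\in[-1,1]^d$ and $\varepsilon\in(0,1]$. Suppose that all agents are anisotropic and that $M_m\ge C\log(NLd/\varepsilon)$ for all $m$. Then, with $K=NL\log(2d/\varepsilon)$,
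\[
\bbp[T_\varepsilon>m]\le\frac{Ld}\varepsilon\exp\Big(-\frac m{K^Cd^\nu}\Big),\qquad\bbe[T_\varepsilon]\le K^Cd^\nu .
\]
\end{theorem}

\begin{proof}
Let $H$ be a sufficiently large constant multiple of $K$. Consider a round that starts at a point $p$ with $f(p)\le\bar f$ and $\Delta:=f(p)-f^*>\varepsilon$. Take the family given by (A2). It has at most $d^k$ members. So the blocks with scale below $s_0:=\varepsilon/(2Ld^k)$ contribute at most $d^k\varphi(s_0)\le\Delta/(2L)$ to the sum in (A2).

The other scales lie in $[s_0,Ld]$, which is covered by at most $H$ intervals $[s,2s]$ with $s\ge s_0$. For one of these intervals, the corresponding subfamily $\mathcal I$ satisfies
\[
|\mathcal I|\,\varphi(s)\ge\frac{\Delta}{2^{q+1}LH}\ge H^{-C}\Delta .
\]
Let $r=\min\{s,1\}$. If $s\le1$, then $\varphi(r)\ge H^{-C}\Delta d^{-k}$ because $|\mathcal I|\le d^k$. If $s>1$, the same bound holds because $\varphi(r)=1\ge\Delta/(Ld)$. Since $r\ge s_0$, the requirements of Proposition \ref{P3.1} on $H$ and on the round length are met. We obtain
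\[
\bbe[G]\ge\mu\Delta,\qquad\mu:=H^{-C}d^{-\nu}.
\]

Put $\Delta_m=f(p^m)-f^*$. This sequence is non-increasing, so
\[
\bbe\big[\Delta_{m+1}\mathbf 1_{\{\Delta_{m+1}>\varepsilon\}}\big]\le(1-\mu)\,\bbe\big[\Delta_m\mathbf 1_{\{\Delta_m>\varepsilon\}}\big].
\]
As $\Delta_0\le Ld$, Markov's inequality gives $\bbp[T_\varepsilon>m]\le\min\{1,(Ld/\varepsilon)e^{-\mu m}\}$. Summing over $m$ gives the bound on the expectation.
\end{proof}

If the rounds have length of order $\log(NLd/\varepsilon)$, the expected number of evaluations is also at most $K^Cd^\nu$. Apart from this choice of length, the algorithm needs no information about $k$, $\varphi$, $L$ or the blocks.

Without (A2), Proposition \ref{P3.1} still yields points that are optimal with respect to sparse moves. Call a set $I\subset[d]$ \emph{$\varepsilon$-improvable at $x$} if $f(x+\tau)<f(x)-\varepsilon$ for some $\tau\in[-1,1]^d$ supported in $I$.

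\begin{theorem}\label{T4.2}
Assume \eqref{stable}. Suppose that $f$ satisfies {\rm(A1)} and $|f(x)-f(y)|\le L\|x-y\|_1$, and that $\|x\|_1\le Ld$ whenever $f(x)\le f(p^0)$. Let $\varepsilon\in(0,1]$ and $W\ge1$. Suppose that all $N\ge2$ agents are anisotropic and that $M_m\ge C\log(NLd/\varepsilon)$. Then the expected number of $m\ge0$ for which $p^m$ has at least $W$ $\varepsilon$-improvable sets of size at most $k$ is at most
\[
\Big(\frac{NL\log(2d)}\varepsilon\Big)^C\big(f(p^0)-f^*\big)\Big(\frac{d^{k\chi}}W+d^{q(\chi-1)}\Big).
\]
\end{theorem}

\begin{proof}
Use Definition \ref{D2.1} with $L'=4kL^2/\varepsilon$ in place of $L$, with $s=1$ and with $w_j=2L/\varepsilon$. These weights are admissible on the initial sub-level set. If $|I|\le k$ and $y$ satisfies \eqref{window}, then $L\|y-\tau\|_1\le\varepsilon/4+\varepsilon/2$. So every $\varepsilon$-improvable set of size at most $k$ is a descent block of scale $1$.

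Apply Proposition \ref{P3.1} with $H=H_0NL'\log(2d)$. A round that starts at a point with at least $W$ such sets decreases the best value by at least $H^{-C}\min\{d^{-q(\chi-1)},Wd^{-k\chi}\}$ in conditional expectation. The total decrease over all rounds is at most $f(p^0)-f^*$, and the claim follows by summation.
\end{proof}

The case $\chi=1$, $W=1$ is Theorem \ref{T1.1}(3).

\subsection{Lower bounds}
Let $d\ge2k$ and $\Lambda=4k+5$. For $z\in\{0,1\}^d$ with exactly $k$ nonzero entries, define
\[
f_z(x):=\min\{\|x\|_1,\ \Lambda\|x-z\|_1-1\}.
\]
Its global minimum is $f_z(z)=-1$, and the origin is a local minimizer with value $0$. If the second term is at most the first, then $(\Lambda-1)\|x-z\|_1\le k+1$. Hence
\begin{equation}\label{needle}
f_z(x)=\|x\|_1\quad\text{outside}\quad U_z:=\{x:\|x-z\|_1\le1/4\}.
\end{equation}

\begin{lemma}\label{L4.1}
We have $f_z\in\mathcal F(d,k,q,L)$ for all $q\ge1$ and $L\ge L_k:=12k\Lambda$.
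\end{lemma}

\begin{proof}
Take $\varphi(s)=s$, which is a gauge of every order. On a coordinate line, each of the two terms is V-shaped with slopes of modulus at least $1$. So (A1) holds with constant $8$.

We have $\bar f\le d$, and $f_z(x)\le d$ implies $\|x\|_1\le2d$. Constant weights between $1$ and $4\Lambda$ are therefore admissible. We check the inequality in (A2) in three cases.

If $f_z(x)=\Lambda\|x-z\|_1-1$, then each $\{j\}$ with $x_j\ne z_j$ is a descent block of scale $|x_j-z_j|$, with $\tau_j=z_j-x_j$ and weights $2$. The scales add up to $(f_z(x)+1)/\Lambda$.

If $f_z(x)=\|x\|_1\ge1/(2\Lambda)$, the same construction with $0$ in place of $z$ gives scales that add up to $\|x\|_1\ge(f_z(x)+1)/(2\Lambda+1)$.

If $f_z(x)=\|x\|_1<1/(2\Lambda)$, take $I=\operatorname{supp}z$, $s=1$, $\tau=z$ and weights $4\Lambda$. Then \eqref{window} implies $\|x+y-z\|_1\le1/\Lambda$, so $f_z(x+y)\le0\le f_z(x)$. This single block suffices, since $f_z(x)+1\le2$.
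\end{proof}

\begin{theorem}\label{T4.3}
Let $d\ge2k$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Assume \eqref{stable}. Run DCBO with restart on $f_z$ from $p^0=0$, with $N$ anisotropic agents and arbitrary round lengths. Then
\[
\bbp[T_\varepsilon\le m]\le CmN\Big(\frac{\log^3d}d\Big)^{k\chi}.
\]
\item For every randomized algorithm that accesses the objective only through its values, and every $n$, there is $z$ with the following property. With probability at least $1-n/\binom dk$, none of the first $n$ queries has $f_z\le f_z^*+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $d$ is large. By \eqref{needle}, a round that starts at $0$ also ends there unless one of the frozen displacements \eqref{frozen} enters $U_z$. If $Y_n\in U_z$, then $|Y_{n,j}|\ge3/4$ for the $k$ indices in $I=\operatorname{supp}z$, and $\sum_{j\notin I}|Y_{n,j}|\le1$. Since $|Y_{0,j}|\le1$, Markov's inequality and the first property give
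\begin{equation}\label{late}
\bbp[Y_n\in U_z]\le Ce^{kn\psi(\alpha_*)}.
\end{equation}

To use the second property, put $\alpha=\min\{\alpha_*,1\}$ and write
\[
\bbe\min\{|\Pi_n|,1\}=e^{n\psi(\alpha)}\,\bbe_\alpha\big[e^{-\alpha S_n}\min\{e^{S_n},1\}\big].
\]
On the event in Lemma \ref{L3.1}(1), the last integrand is at least $e^{-K_0}$. Indeed, if $\alpha_*\le1$, then $0\le S_n\le K_0$ there. If $\alpha_*>1$, then $S_n\le K_0$ and the integrand equals $\min\{1,e^{-S_n}\}$. As $|Y_{0,j}|$ is uniform on $[0,1]$, it follows that
\[
\bbe\min\{|Y_{n,j}|,1\}\ge c\,e^{n\psi(\alpha)}/\sqrt{n+1}.
\]
Using $e^{-y}\le1-\frac12\min\{y,1\}$ for $y\ge0$, we get
\begin{equation}\label{early}
\bbp[Y_n\in U_z]\le e\prod_{j\notin I}\bbe\, e^{-|Y_{n,j}|}\le\exp\Big(1-\frac{c\,d\,e^{n\psi(\alpha)}}{\sqrt{n+1}}\Big).
\end{equation}

Let $n_1\le C\log d$ be the first $n$ with $de^{n\psi(\alpha)}\le\log^3d$. Use \eqref{early} for $n<n_1$ and \eqref{late} for $n\ge n_1$. Since $\psi(\alpha_*)=\chi\psi(\alpha)$,
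\[
\sum_{n\ge0}\bbp[Y_n\in U_z]\le Cn_1e^{-c(\log d)^{5/2}}+Ce^{k\chi n_1\psi(\alpha)}\le C\Big(\frac{\log^3d}d\Big)^{k\chi}.
\]
A union bound over agents and rounds proves (1).

(2) Fix the internal randomness of the algorithm and run it on $\|\cdot\|_1$. The $\binom dk$ sets $U_z$ are disjoint, so the first $n$ queries meet at most $n$ of them. For every other $z$, the run on $f_z$ is the same by \eqref{needle}, and it sees only nonnegative values. Now average over $z$ and the internal randomness.
\end{proof}

Theorem \ref{T4.1}, Lemma \ref{L4.1} and Theorem \ref{T4.3}(1) together give the threshold.

\begin{corollary}[Sharp threshold]\label{C4.1}
Assume \eqref{stable}. Fix $N\ge2$, $k$, $q$, $L\ge L_k$ and $\varepsilon\in(0,1)$, and let the agents and round lengths be as in Theorem \ref{T4.1}. Let $\mathcal T(d)$ be the supremum of $\bbe[T_\varepsilon]$ over $f\in\mathcal F(d,k,q,L)$ and $p^0\in[-1,1]^d$. Then, as $d\to\infty$,
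\[
d^{\,k\chi-o(1)}\le\mathcal T(d)\le d^{\,k+(\chi-1)\max\{k,q\}+o(1)}.
\]
In particular, $\mathcal T(d)=d^{k\chi+o(1)}$ if $\chi=1$ or $q\le k$. The optimal order $d^{k+o(1)}$ is attained if and only if $\bbe[|A|\log|A|]\ge0$.
\end{corollary}

Isotropic diffusion makes sparse moves exponentially unlikely, and restarting does not repair this.

\begin{proposition}\label{P4.1}
Let all agents follow \eqref{iso} with $\bar\gamma^1\in(0,1)$ and $\bar\gamma^2>0$. Let $u\in(0,1)$ and $p^0\in[-1,1]^d$. Suppose that $|x_1-p^0_1|>u\|x-p^0\|$ whenever $f(x)<f(p^0)$. Then, for any $N$ and any round lengths, the best value improves within the first $n$ evaluations with probability at most $Cne^{-cd}$. Here $c$ and $C$ depend only on $\bar\gamma^1,\bar\gamma^2,u$.
\end{proposition}

\begin{proof}
Put $a=1-\bar\gamma^1$ and $\sigma=\bar\gamma^2$. Until the first improvement, the displacement of a redrawn agent satisfies $Y_{l+1}=aY_l+\sigma\|Y_l\|\xi$ with $\xi=\eta_l/\sqrt d$. An improvement requires $u_l:=|Y_{l,1}|/\|Y_l\|>u$.

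We have $|Y_{0,1}|\le2$, and each $|Y_{0,j}|$ is at least $1/2$ with probability at least $1/2$. Hoeffding's inequality gives $\bbp[u_0>u]\le Ce^{-cd}$.

Fix a small $\delta>0$. Given $Y_l$, except with probability $Ce^{-cd}$ we have $|\xi_1|\le\delta$, $|\xi\cdot Y_l|\le\delta\|Y_l\|$ and $\|\xi\|^2\ge1-\delta$. If these hold and $u_l\le u$, then
\[
u_{l+1}\le\frac{au+\sigma\delta}{\sqrt{a^2+\sigma^2(1-\delta)-2a\sigma\delta}}\le u
\]
for $\delta$ small enough, because $a<\sqrt{a^2+\sigma^2}$. So each evaluated point is the first on its trajectory with $u_l>u$ with probability at most $Ce^{-cd}$. A union bound completes the proof.
\end{proof}

\section{Benchmark functions}\label{sec:5}

In this section, we verify (A1) and (A2), with constants independent of $d$, for some standard objectives.

\begin{proposition}\label{P5.1}
Let $g\in C^2(\bbr)$ have only nondegenerate critical points and a unique global minimizer $z\in[-1,1]$. Suppose that for some $q\ge2$, the ratio $tg'(t)/|t|^q$ lies between two positive constants for all large $|t|$. Then there are $\delta_0>0$ and $L$, depending only on $g$, such that
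\[
f(x)=\sum_{j=1}^dg(x_j)+V(x)
\]
belongs to $\mathcal F(d,1,q,L)$ for every $d$ and every $V\in C^2(\bbr^d)$ with
\[
\nabla V(z,\dots,z)=0,\qquad\sup_x\|\nabla V(x)\|_\infty\le\delta_0,\qquad\sup_x\|\nabla^2V(x)\|_{\mathrm{op}}\le\delta_0 .
\]
\end{proposition}

\begin{proof}
In this proof, constants depend only on $g$. Put $\varphi(s)=\max\{s^2,s^q\}$ and $\tilde\varphi(s)=\max\{s,s^{q-1}\}$. The assumptions on $g$ imply
\begin{equation}\label{gbounds}
c\,\varphi(|t-z|)\le g(t)-g(z)\le C\varphi(|t-z|),\qquad|g'(t)|\le C\tilde\varphi(|t-z|).
\end{equation}

\emph{Verification of} (A1). Let $h$ be the restriction of $f$ to a coordinate line. For $\delta_0$ small, there are constants $c>0$ and $R\ge1$ such that $\max\{|h'|,|h''|\}\ge c$ everywhere, $|h'(t)|\ge c|t|^{q-1}$ for $|t|\ge R$, and $|h''|\le C$ on $[-R,R]$. On each component of $\{|h'|<c\}$, the function $h'$ runs monotonically between $-c$ and $c$. Each component therefore has length at least $2c/C$, and their number is bounded.

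So $\bbr$ splits into boundedly many intervals, on each of which $|h'|\ge c$ or $|h''|\ge c$. The estimate in Remark \ref{R2.2} gives (A1) for $s\le1$. On each of the two rays $|t|\ge R$, we have $|h(t)-h(t')|\ge(c/q)|t-t'|^q$. For $s\ge1$, the set in (A1) thus has length at most $2R+Cs$.

\emph{Verification of} (A2). Put $e_j=|x_j-z|$ and $\Sigma=\sum_j\varphi(e_j)\ge\|e\|^2$. Since $|V(x)-V(z,\dots,z)|\le\delta_0\Sigma/2$, for $\delta_0$ small we have
\[
c\Sigma\le f(x)-f^*\le C\Sigma .
\]
Hence $\bar f-f^*\le Cd$, and $\Sigma\le Cd$ whenever $f(x)\le\bar f$. Fix such an $x$ with $\Sigma>0$.

Call $j$ \emph{good} if $\varphi(e_j)\ge\Sigma/(2d)$ and $|\partial_jV(x)|\le\sqrt{\delta_0}\,e_j$. An index that violates the second condition has $e_j\le1$ and $\varphi(e_j)\le|\partial_jV(x)|^2/\delta_0$. Since $\|\nabla V(x)\|\le\delta_0\|e\|$, such indices contribute at most $\delta_0\Sigma$ to $\Sigma$. The good indices therefore contribute at least $\Sigma/4$. It remains to show that each good $j$ gives a descent block $\{j\}$ of scale $s=e_j\le1+|x_j|$.

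Take $\tau_j=z-x_j$ and, for a large constant $B$,
\[
w_l=B\Big(1+\frac{\tilde\varphi(e_l)+|\partial_lV(x)|}{\tilde\varphi(s)}\Big).
\]
If $y$ satisfies \eqref{window}, then $|y_j|\le2s$, $|y_l|\le s$ for $l\ne j$, and $\|y\|\le3s$. By \eqref{gbounds} and Taylor's formula for $V$,
\begin{align*}
f(x+y)-f(x)&\le-c\varphi(s)+C\varphi(s/L)+7\sqrt{\delta_0}\,s^2\\
&\quad+C\sum_{l\ne j}|y_l|\big(\tilde\varphi(s)+\tilde\varphi(e_l)+|\partial_lV(x)|\big)\\
&\le\big(-c+C/L+7\sqrt{\delta_0}+C/B\big)\varphi(s).
\end{align*}
This is negative for $B$ and $L$ large and $\delta_0$ small.

Finally we check the weights. Put $r=\min\{s,1\}$. Then $\tilde\varphi(s)\ge r$, and $\|e\|^2\le\Sigma\le Cdr^2$ because $j$ is good and $\Sigma\le Cd$. Also $\tilde\varphi(e_l)\le r+\varphi(e_l)/r$. It follows that
\[
\sum_l(2+e_l)\le Cd,\qquad\sum_l\big(\tilde\varphi(e_l)+|\partial_lV(x)|\big)(2+e_l)\le Cdr .
\]
As $1+|x_l|\le2+e_l$, we get $\sum_lw_l(1+|x_l|)\le CBd\le Ld$ for $L$ large.
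\end{proof}

\begin{corollary}\label{C5.1}
Let $f(x)=\sum_jg(x_j)$ be the Rastrigin function, with $g(t)=t^2+10(1-\cos2\pi t)$ and sampling cube $[-5.12,5.12]^d$, or the Styblinski--Tang function, with $g(t)=(t^4-16t^2+5t)/2$ and sampling cube $[-5,5]^d$.
\begin{enumerate}
\item Use $N\ge2$ anisotropic agents with $(\gamma^1,\gamma^2)=(0.5,1)$ and rounds of length $\lceil C\log(Nd/\varepsilon)\rceil$, where $\varepsilon\in(0,1]$. From any starting point in the cube, the value $f^*+\varepsilon$ is reached after at most $d\,(N\log(2d/\varepsilon))^C$ expected evaluations. Here $C$ is an absolute constant.
\item For the Rastrigin function, there is a starting point in the cube from which isotropic agents, with any fixed $\bar\gamma^1\in(0,1)$ and $\bar\gamma^2>0$, make no improvement in $e^{cd}$ evaluations, with probability at least $1-Ce^{-cd}$. Here $c$ and $C$ depend only on $\bar\gamma^1,\bar\gamma^2$. This point is a best non-global local minimizer.
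\end{enumerate}
\end{corollary}

\begin{proof}
(1) By Remark \ref{R2.1} and Theorem \ref{T4.1}, it suffices to check the assumptions of Proposition \ref{P5.1} after rescaling the cube. For the Rastrigin function, $q=2$ and $z=0$. A degenerate critical point would satisfy $\cos2\pi t=-1/(20\pi^2)$ and $|t|=10\pi|\sin2\pi t|\in(31.41,31.42)$. This is impossible, since $\cos2\pi t<-0.8$ on that interval.

For the Styblinski--Tang function, $q=4$. The cubic $g'$ has a simple root in each of $(-3,0)$, $(0,1)$ and $(1,3)$. Since $g(-t)<g(t)$ for $t>0$, the negative root is the unique global minimizer.

(2) Let $t_*>0$ minimize $g$ over $|t|\ge1/4$. Then $g(t_*)\le g(1)=1$, so $t_*\in(3/4,1]$. Put $p^0=(t_*,0,\dots,0)$. If $f(x)<f(p^0)$, then $|x_1|<1/4$ and $\|x\|<1$. Hence $|x_1-t_*|>1/2$ and $\|x-p^0\|<2$, and Proposition \ref{P4.1} applies with $u=1/4$. Every non-global local minimizer has a coordinate of modulus at least $1/4$, so none has a smaller value than $p^0$.
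\end{proof}

The coupling between coordinates need not be weak.

\begin{example}
Let $f\in C^2(\bbr^d)$ have Hessian eigenvalues in $[1,\kappa]$ and minimizer $z\in[-1,1]^d$. Then $f\in\mathcal F(d,1,2,C\kappa^2)$ for an absolute constant $C$.

Indeed, (A1) holds with $\varphi(s)=s^2$ by Remark \ref{R2.2}, and $\bar f-f^*\le2\kappa d$. Let $0<\Delta=f(x)-f^*\le2\kappa d$, $e_j=|x_j-z_j|$ and $s_j=\min\{|\partial_jf(x)|/\kappa,e_j\}$. We have $\|e\|^2\le2\Delta$ and $\|\nabla f(x)\|^2\le2\kappa\Delta$. By convexity and the Cauchy--Schwarz inequality,
\[
\Delta\le\sum_j|\partial_jf(x)|\,e_j\le2\kappa\sqrt\Delta\,\Big(\sum_js_j^2\Big)^{1/2}.
\]
So the indices with $s_j^2\ge\Delta/(8\kappa^2d)$ contribute at least $\Delta/(8\kappa^2)$ to $\sum_js_j^2$.

For such an index, take $\tau_j=-s_j\operatorname{sign}\partial_jf(x)$ and $w_l=4(1+|\partial_lf(x)|/(\kappa s_j))$. Then $\|w\|\le20\sqrt{\kappa d}$, so $\sum_lw_l(1+|x_l|)\le80\kappa d$. For $L\ge4$ and $y$ as in \eqref{window}, Taylor's formula gives
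\[
f(x+y)-f(x)\le\kappa s_j^2\Big(-\frac12+\frac1{32}+\frac14+\frac1{32}\Big)<0 .
\]
Thus $\{j\}$ is a descent block of scale $s_j$, and (A2) follows.
\end{example}

\section{Conclusion}\label{sec:6}

Up to logarithmic factors, a round of anisotropic DCBO with restart tests a change of each coordinate with probability $d^{-\chi}$. When $\bbe[|A|\log|A|]\ge0$, we have $\chi=1$, and a swarm of fixed size then has the best possible power of $d$ on the classes $\mathcal F(d,k,q,L)$ with $L\ge L_k$. Below this threshold, the worst-case power is strictly larger.

Several questions remain open. Our upper bounds concern fully anisotropic swarms on $\bbr^d$. They do not cover projection onto a constraint set, nor the mixed swarms used in the experiments of \cite{BHW}, in which an isotropic agent may interrupt a sparse move with a small improvement. The powers of $N$ and of the logarithms have not been optimized, so the bounds are not numerical predictions in moderate dimensions. The lower bounds that are specific to DCBO start from a local minimizer rather than from a random point. Finally, when $\chi>1$ and $q>k$, Corollary \ref{C4.1} only places the exponent in an interval.

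\end{document}
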